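# An elementary proof of the mean squared error rates of penalized spline estimators

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the theorem of Claeskens, Krivobokova and Opsomer on the average mean squared error of penalized splines. The setting is theirs: splines of degree $p$ with $K$ knots of bounded mesh ratio, a derivative penalty of order $1\le q\le p$, uncorrelated errors of equal variance, and a fixed design whose distribution function is within $o(K^{-1})$ of one with a positive continuous density. The proof uses Taylor's formula, Lagrange interpolation and the Cauchy–Schwarz inequality. It needs no eigenvalue asymptotics, no properties of B-splines and no quoted approximation theorem. One inequality covers both few and many knots. For the optimal rate with many knots, the order stated for the penalty parameter has to be read as an exact order, as an example shows.

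*Some key words:* Effective degrees of freedom; Mean squared error; Nonparametric regression; Penalized splines; Taylor's formula.

## 1. Introduction

A penalized spline is tuned by two quantities, the number of knots $K$ and the penalty parameter $\lambda$. The estimator goes back to O'Sullivan (1986), and a variant with a difference penalty to Eilers & Marx (1996). Theorem 1 of Claeskens et al. (2009) describes how the two quantities interact. For a sample of size $n$ and a penalty of order $q$, the error is bounded like that of a regression spline when $\lambda K^{2q}/n$ is small, and like that of a smoothing spline when it is large.

The original proof is spectral. It diagonalizes the estimator as in Demmler & Reinsch (1975), inserts an eigenvalue formula taken from Speckman (1985), and evaluates the resulting sums by the Euler–Maclaurin formula and hypergeometric series. For the bias it draws on Barrow & Smith (1978), Agarwal & Studden (1980) and Zhou et al. (1998).

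Later treatments are more general, and also rest on eigenvalue estimates. Xiao (2019) handles three types of penalty in the $L_2$ norm through the decay of the eigenvalues of the penalty matrices. Bounds that join the two regimes by taking minima, as ours does, come from that work; see also Antwi Boasiako & Staudenmayer (2022). Huang & Su (2021) give a variational argument for concave likelihoods, which takes the growth of Sobolev eigenvalues and a spline approximation theorem as inputs. They bound the error and the penalty together, so their shrinkage term is $\lambda/n$ where the theorem for few knots has the smaller $\lambda^2K^{2q}/n^2$.

The ideas used here have earlier sources. Bounding degrees of freedom by a rank plus the trace of a remainder is familiar from kernel ridge regression (Zhang, 2005). Measuring the size of Sobolev classes by piecewise polynomials goes back to Birman & Solomjak (1967), and underlies the entropy approach to penalized least squares of van de Geer (1990). For $q=2$, Bagrow (2026) has a related variance bound for spline networks, with explicit constants that do not depend on the grid. Our approximating spline adapts the local approximation by moments of Birkhoff (1967) and de Boor (1968).

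In this paper we combine these ideas into a complete proof that avoids the spectral analysis. The variance is bounded in one step, by splitting the design matrix into piecewise Taylor polynomials and their remainders. This step needs no regularity of the design or the knots. Both bounds on the shrinkage bias then come from a single identity. The whole argument is in the Appendix, and it relies on none of the works cited above.

## 2. Estimation with splines

### 2·1. *Model and notation*

The observations are
$$
Y_i=f(x_i)+\varepsilon_i\qquad(i=1,\dots,n),
$$
where the points $x_i\in[a,b]$ are fixed and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Write
$$
\|g\|^2=\int_a^b g(x)^2\,dx,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n g(x_i)^2 .
$$
A function and its vector of values at the design points share the same symbol, so $\|\cdot\|_n$ also applies to vectors. The Sobolev space $W^r[a,b]$ consists of the functions $g$ with $g^{(r-1)}$ absolutely continuous and $\|g^{(r)}\|<\infty$. It contains $C^r[a,b]$.

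### 2·2. *Penalized splines*

Fix integers $1\le q\le p$, and take knots $a=\kappa_0<\kappa_1<\dots<\kappa_{K+1}=b$ with $K\ge1$. Let $S$ be the space of splines of degree $p$ with these knots. It is spanned by the polynomials of degree at most $p$ and the truncated powers $(x-\kappa_j)_+^p$, $j=1,\dots,K$. Its dimension is $K+p+1$, and $S\subset W^p[a,b]$. For $\lambda\ge0$, the estimator $\hat f$ minimizes
$$
\sum_{i=1}^n\{Y_i-g(x_i)\}^2+\lambda\|g^{(q)}\|^2
$$
over $g\in S$.

Let the row vector $N(x)$ hold any basis of $S$, and let $N$ be the matrix with rows $N(x_i)$. Define the symmetric matrix $D_q$ by $\beta^tD_q\beta=\|g^{(q)}\|^2$ for $g=N(\cdot)\beta$. The fitted values are
$$
\hat f=HY,\qquad H=NB^{-1}N^t,\qquad B=N^tN+\lambda D_q ,
$$
provided that $B$ is nonsingular. The matrix $H$ is symmetric, and $H-H^2=\lambda NB^{-1}D_qB^{-1}N^t$ is positive semidefinite. Hence
$$
0\le H\le I. \tag{1}
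$$

### 2·3. *Assumptions on the knots and the design*

The knots, the design and $\lambda$ may all change with $n$. Let $\delta$ be the largest gap between neighbouring knots, and let $Q_n$ be the empirical distribution function of the design.

(A1) Every gap between neighbouring knots is at least $\delta/M$, for a constant $M$.

(A2) For some distribution function $Q$ on $[a,b]$ with a positive continuous density $\rho$, the discrepancy $d_n=\sup_x|Q_n(x)-Q(x)|$ satisfies $Kd_n\to0$.

By (A1), $\delta\asymp K^{-1}$, where $\asymp$ means that the ratio is bounded away from zero and infinity. Under both assumptions $B$ is nonsingular for large $n$, by Lemma 2 in the Appendix.

Claeskens et al. (2009) list two more conditions. One is $K=o(n)$, which we do not use. The other is printed as $\delta=o(K^{-1})$. It must be a misprint, since $\delta\ge(b-a)/(K+1)$, and we need nothing in its place.

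Throughout, $C$ denotes a constant that may change from line to line. It may depend on $p,a,b,M,\rho,\sigma$ and $f$, but not on $n$, $K$ or $\lambda$.

## 3. Average mean squared error of the estimator

Because the errors are uncorrelated, the average mean squared error is
$$
\mathrm{AMSE}(\hat f)=E\|\hat f-f\|_n^2=\frac{\sigma^2}{n}\operatorname{tr}(H^2)+\|(I-H)f\|_n^2 . \tag{2}
$$
We bound the two terms separately. When $\lambda=0$ we read $n/\lambda$ as infinite.

**Theorem 1.** *Assume (A1) and (A2), and let $f\in W^r[a,b]$ for an integer $r$ with $q\le r\le p+1$. For all sufficiently large $n$ and every $\lambda\ge0$,*
$$
\mathrm{AMSE}(\hat f)\le C\left[\frac1n\min\left\{K,\;1+\Big(\frac n\lambda\Big)^{1/(2q)}\right\}+\min\left(\frac{\lambda^2K^{2q}}{n^2},\;\frac\lambda n\right)+K^{-2r}\right]. \tag{3}
$$
*This has the following consequences.*

*(a) If $f\in W^{p+1}[a,b]$, and in particular if $f\in C^{p+1}[a,b]$, then*
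$$
\mathrm{AMSE}(\hat f)=O\Big(\frac Kn\Big)+O\Big(\frac{\lambda^2}{n^2}K^{2q}\Big)+O(K^{-2(p+1)}).
$$
*The right-hand side is $O(n^{-(2p+2)/(2p+3)})$ when $K\asymp n^{1/(2p+3)}$ and $\lambda=O(n^\gamma)$ with $\gamma\le(p+2-q)/(2p+3)$.*

*(b) If $f\in W^q[a,b]$ and $\lambda>0$, then*
$$
\mathrm{AMSE}(\hat f)=O\Big(\frac{n^{1/(2q)-1}}{\lambda^{1/(2q)}}\Big)+O\Big(\frac\lambda n\Big)+O(K^{-2q}).
$$
*The right-hand side is $O(n^{-2q/(2q+1)})$ when $\lambda\asymp n^{1/(2q+1)}$ and $K\asymp n^\nu$ with $\nu\ge1/(2q+1)$.*

Parts (a) and (b) are the two parts of Theorem 1 of Claeskens et al. (2009), and the two rates are the optimal ones of Stone (1982). The original statement assumes $K_q<1$ in (a) and $K_q\ge1$ in (b), where
$$
K_q=(K+p+1-q)(\tilde c_1\lambda/n)^{1/(2q)}
$$
and $\tilde c_1$ tends to a positive constant. Neither restriction is needed for the bounds to hold. The role of $K_q$ is to indicate which bound is better: $K_q^{2q}\asymp\lambda K^{2q}/n$, and both minima in (3) change branch when this quantity is of order one.

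In part (b) the original statement writes $\lambda=O(n^{1/(2q+1)})$ with $\lambda n^{2q-1}\to\infty$. Its proof chooses $\lambda$ to balance variance and shrinkage bias, so the exact order is what is meant. An upper bound on $\lambda$ would not suffice, as the following example shows.

Take equally spaced design points and knots, with $K\sim n^\nu$ and $1/(2q+1)<\nu<1$. Let $\lambda=cnK^{-2q}$, with the constant $c$ so large that $K_q\ge1$. Then (A1), (A2) and both printed conditions on $\lambda$ hold. Lemma 2 gives $B\le(1+Cc)N^tN$, so $H$ has $K+p+1$ eigenvalues that are at least $(1+Cc)^{-1}$. By (2), the average mean squared error is at least a constant times $n^{\nu-1}$, which is of larger order than $n^{-2q/(2q+1)}$.

## 4. Discussion

The proof shows where each assumption enters. The variance bound uses neither (A1) nor (A2), once the estimator is defined. The approximation bias uses (A1) and the fact that no interval of length of order $\delta$ holds more than a fraction $C\delta$ of the design points. The positivity of the design density serves only to make $B$ nonsingular and to obtain the term $\lambda^2K^{2q}/n^2$.

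The argument gives orders of magnitude for the average error, and so has no use for the exact eigenvalues or the exact form of the approximation bias. It does not give pointwise expansions of bias and variance, which Claeskens et al. (2009) treat in a separate theorem. Difference penalties and the case $q=p+1$ are also not considered here.

## Appendix. Technical details

The proof of Theorem 1 uses three lemmas. The first bounds the degrees of freedom.

**Lemma 1.** *For any design, any knots and any $\lambda>0$ such that $B$ is nonsingular,*
$$
\operatorname{tr}(H)\le q+(q+1)m_0,\qquad m_0=\{(b-a)^{2q-1}n/\lambda\}^{1/(2q)} .
$$

*Proof.* Cut $[a,b]$ into $m=\lceil m_0\rceil$ cells of length $h=(b-a)/m$. These cells are unrelated to the knots. On each cell, write $g=N(\cdot)\beta$ as its Taylor polynomial of degree $q-1$ at the left endpoint, plus a remainder. Both parts are linear in $\beta$, so evaluation at the design points gives a splitting
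$$
N=T+R,\qquad \operatorname{rank}(T)\le qm .
$$

Let $R_i$ be the $i$th row of $R$, and let $z$ be the left endpoint of the cell that contains $x_i$. By the Cauchy–Schwarz inequality,
$$
(R_i\beta)^2=\left\{\int_z^{x_i}\frac{(x_i-t)^{q-1}}{(q-1)!}\,g^{(q)}(t)\,dt\right\}^2\le h^{2q-1}\|g^{(q)}\|^2\le\frac{h^{2q-1}}{\lambda}\,\beta^tB\beta .
$$
The choice $\beta=B^{-1}R_i^t$ gives $R_iB^{-1}R_i^t\le h^{2q-1}/\lambda$.

Let $P$ be the orthogonal projection onto the column space of $T$. Then $(I-P)N=(I-P)R$, and $\operatorname{tr}(PHP)\le qm$ by (1). Therefore
$$
\begin{aligned}
\operatorname{tr}(H)&=\operatorname{tr}(PHP)+\operatorname{tr}\{(I-P)RB^{-1}R^t(I-P)\}\\
&\le qm+\operatorname{tr}(RB^{-1}R^t)\le qm+nh^{2q-1}/\lambda .
\end{aligned}
$$
Finally, $m\le m_0+1$ and $nh^{2q-1}/\lambda=m_0^{2q}/m^{2q-1}\le m_0$. □

The other two lemmas are forms of standard facts; compare Zhou et al. (1998, Lemma 6.2) and Schumaker (1981, Theorem 6.25). We prove them directly.

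**Lemma 2.** *Under (A1) and (A2), for all sufficiently large $n$ and every $g\in S$,*
$$
\|g\|\le C\|g\|_n,\qquad \|g^{(q)}\|\le CK^q\|g\|_n .
$$
*In particular, $N^tN$ and $B$ are positive definite.*

*Proof.* Differentiation is a bounded operator on the polynomials of degree at most $p$ in $L_2[0,1]$, since this space has finite dimension. Rescaling to each knot interval and summing gives, by (A1),
$$
\|g^{(k)}\|\le CK^k\|g\|\qquad(k=1,\dots,p). \tag{4}
$$
Integration by parts and (4) with $k=1$ yield
$$
\left|\|g\|_n^2-\int_a^b g^2\rho\,dx\right|=\left|\int_a^b 2gg'(Q_n-Q)\,dx\right|\le2d_n\|g\|\,\|g'\|\le CKd_n\|g\|^2 .
$$
Since $\min\rho>0$ and $Kd_n\to0$, the first inequality follows. The second then follows from (4) with $k=q$. □

**Lemma 3.** *Assume (A1) and (A2), and let $f\in W^r[a,b]$ with $q\le r\le p+1$. For all sufficiently large $n$ there is an $s\in S$ such that*
$$
\|f-s\|_n\le C\delta^r,\qquad \|s^{(q)}\|\le C .
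$$

*Proof.* Taylor's formula at $a$ reads
$$
f(x)=\pi(x)+\int_a^b\varphi_t(x)f^{(r)}(t)\,dt,\qquad \varphi_t(x)=\frac{(x-t)_+^{r-1}}{(r-1)!},
$$
where $\pi$ is a polynomial of degree at most $r-1$, and $(x-t)_+^0$ is the indicator of $x>t$. We replace $\varphi_t$ by a spline that differs from it only near $t$.

Continue the knots to the right of $b$ with spacing $\delta$. For $t\in[\kappa_j,\kappa_{j+1})$, let $\ell_j,\dots,\ell_{j+p}$ be the Lagrange polynomials for the nodes $\kappa_j,\dots,\kappa_{j+p}$. Interpolation reproduces polynomials of degree $p$, so $(x-\tau)^p=\sum_k\ell_k(\tau)(x-\kappa_k)^p$ for all $x$ and $\tau$. Differentiating $p+1-r$ times in $\tau$ at $\tau=t$ gives
$$
\frac{(x-t)^{r-1}}{(r-1)!}=\sum_{k=j}^{j+p}c_k(t)(x-\kappa_k)^p,\qquad |c_k(t)|=\frac{|\ell_k^{(p+1-r)}(t)|}{p!}\le C\delta^{r-1-p}. \tag{5}
$$
The bound holds because $\ell_k$ is a product of $p$ linear factors, each of size at most $pM$ at $t$ and with slope at most $M/\delta$ in absolute value. Define
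$$
\psi_t(x)=\sum_{k=j}^{j+p}c_k(t)(x-\kappa_k)_+^p,\qquad s(x)=\pi(x)+\int_a^b\psi_t(x)f^{(r)}(t)\,dt .
$$
On $[a,b]$, the function $s$ is $\pi$ plus a finite linear combination of the functions $(x-\kappa_k)_+^p$. Thus $s\in S$.

To the left of $\kappa_j$ both $\psi_t$ and $\varphi_t$ vanish, and to the right of $\kappa_{j+p}$ they agree by (5). This and the bound on $c_k$ give, for $x\in[a,b]$,
$$
\begin{array}{lll}
\psi_t(x)=\varphi_t(x), & |\psi_t^{(q)}(x)|\le C & \text{if } |x-t|>p\delta,\\[4pt]
|\psi_t(x)-\varphi_t(x)|\le C\delta^{r-1},\quad & |\psi_t^{(q)}(x)|\le C\delta^{r-1-q}\le C\delta^{-1}\quad & \text{if } |x-t|\le p\delta,
\end{array}
$$
where derivatives are taken in $x$, away from the knots. Integrating over $t\in[a,b]$, we obtain
$$
|f-s|\le C\delta^rw,\qquad |s^{(q)}|\le C(1+w),\qquad w(x)=\frac1\delta\int_{|t-x|\le p\delta}|f^{(r)}(t)|\,dt .
$$

It remains to bound $\|w\|_n$ and $\|w\|$. Let $\mu$ be either the empirical measure of the design or Lebesgue measure. In both cases an interval of length $2p\delta$ has measure at most $C\delta$; for the empirical measure, (A2) gives the bound $2p\delta\max\rho+2d_n\le C\delta$. By the Cauchy–Schwarz inequality and Fubini's theorem,
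$$
\int_{[a,b]} w^2\,d\mu\le\frac{2p}{\delta}\int_a^b f^{(r)}(t)^2\,\mu([t-p\delta,t+p\delta])\,dt\le C\|f^{(r)}\|^2 .\qquad\square
$$

*Proof of Theorem 1.* By (1), $\operatorname{tr}(H^2)\le\operatorname{tr}(H)\le\operatorname{rank}(H)\le K+p+1$. Together with Lemma 1, this bounds the variance in (2) by the first term of (3).

For the bias, take $s=N(\cdot)\beta$ from Lemma 3. Then $(I-H)N\beta=N\theta$ with $\theta=\lambda B^{-1}D_q\beta$. Put $u=N(\cdot)\theta\in S$. By (1) and Lemma 3,
$$
\|(I-H)f\|_n\le\|f-s\|_n+\|u\|_n\le CK^{-r}+\|u\|_n .
$$
The identity $\theta^tB\theta=\lambda\theta^tD_q\beta$ and the Cauchy–Schwarz inequality give
$$
n\|u\|_n^2+\lambda\|u^{(q)}\|^2=\lambda\int_a^b u^{(q)}s^{(q)}\,dx\le\lambda\|u^{(q)}\|\,\|s^{(q)}\| . \tag{6}
$$

We use (6) twice. First, the inequality $xy-x^2\le y^2/4$ gives $n\|u\|_n^2\le\lambda\|s^{(q)}\|^2/4$. Second, Lemma 2 applied to the right-hand side gives $n\|u\|_n^2\le C\lambda K^q\|u\|_n\|s^{(q)}\|$. Since $\|s^{(q)}\|\le C$, it follows that
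$$
\|u\|_n^2\le C\min(\lambda^2K^{2q}/n^2,\;\lambda/n),
$$
and (3) is proved.

For (a), take $r=p+1$ and the first entry of each minimum. For (b), take $r=q$ and the second entry of each minimum. The extra term $1/n$ is absorbed, because it is at most $n^{-1}(n/\lambda)^{1/(2q)}$ when $\lambda\le n$, and at most $\lambda/n$ otherwise. Substituting the stated orders of $K$ and $\lambda$ gives the two rates. □
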